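# The Cost of Sampling Without Replacement in Point-SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-SAGA minimizes a sum of $n$ smooth strongly convex terms with condition number $\kappa$ in $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ proximal steps, provided that the terms are sampled independently. We show that this guarantee fails for the usual ways of sampling without replacement, and we determine what replaces it. Under random reshuffling the method can diverge almost surely, in three dimensions, at every step size that would otherwise give acceleration. On ill-conditioned problems its complexity with the best step size is $\Theta(\kappa\log(1/\epsilon))$. With a fixed order and large $n$ it is $\Theta(n\kappa\log(1/\epsilon))$. All constants are independent of $n$.

## Introduction

Point-SAGA (Defazio, 2016) is one of the simplest accelerated methods for minimizing a finite sum
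$$f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. It replaces the gradient step of SAGA (Defazio et al., 2014a) by a proximal step. Writing $\kappa=L/\mu$, this improves the complexity factor from $n+\kappa$ to $n+\sqrt{n\kappa}$.

When $\kappa/n$ is large, no method using the same oracle has a better order of complexity (Woodworth and Srebro, 2016). It is therefore natural to try to weaken the assumptions instead. One of them is that every index is drawn independently. Implementations of incremental methods often pass through a permutation of the data, which can be faster in practice (Defazio et al., 2014b). Since Point-SAGA with independent sampling converges for every step size, one might expect it to tolerate this change.

In this work we show that it does not. Reshuffling in every pass removes the whole benefit of acceleration, however the step size is tuned. Reusing one permutation costs a further factor of $n$. We prove matching upper bounds in both cases.

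## 1 Algorithm

> **Algorithm 1 (Point-SAGA).** Given $x^0$ and $\gamma>0$, set $g_i^0=f_i'(x^0)$. At step $k$, with index $j=j_k$, compute
> $$z^k=x^{k-1}+\gamma\Big[g_j^{k-1}-\frac1n\sum_{i=1}^n g_i^{k-1}\Big],\qquad x^k=\operatorname{prox}_{\gamma f_j}(z^k),\qquad g_j^k=\frac{z^k-x^k}{\gamma}.$$
> The other entries of the table are kept.

Here $\operatorname{prox}_{\gamma f_j}(z)$ minimizes $\gamma f_j(x)+\frac12\|x-z\|^2$, so $g_j^k=f_j'(x^k)$. We assume $n\ge3$ throughout.

The steps are grouped into *epochs* of length $n$, each of which follows a permutation of the indices. Under *random reshuffling* (RR) the permutations are independent and uniform. Under a *fixed order* the same permutation, which may be random, is used in every epoch.

Let $x^*$ be the minimizer of $f$. For given $n,L,\mu$, define the worst-case rate
$$\rho(\gamma)=\sup\ \limsup_{k\to\infty}\big(E\|x^k-x^*\|^2\big)^{1/k},$$
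where the supremum is over dimensions, problems and starting points. We write $\rho_{\rm RR}$ and $\rho_{\rm fix}$ for the two orders. A rate of $1-1/K$ corresponds to $\Theta(K\log(1/\epsilon))$ steps as $\epsilon\to0$. When $n$ and $\kappa/n$ exceed absolute constants, the results are as follows.

| Order | Best $K$ | Attained with $\gamma$ of order | Source |
|---|---|---|---|
| Independent | $\Theta(\sqrt{n\kappa})$ | $1/\sqrt{nL\mu}$ | Known |
| Random reshuffling | $\Theta(\kappa)$ | $1/(n\mu)$ | Corollary 10 |
| Fixed | $\Theta(n\kappa)$ | $1/(nL)$ | Corollary 10 |

The main ingredient is an example on which RR diverges whenever
$$\frac{C_0}{L}\le\gamma\le\frac1{C_0\,n\mu},\tag{1}$$
where $C_0$ is an absolute constant. With independent sampling, the guarantee for a general step size is $K=\max\{1+1/(\gamma\mu),\,n+n\gamma L\}$ (see Condat and Richtárik, 2024). Thus (1) contains *every* step size at which that guarantee is better than $\kappa/C_0$. In particular, for $\kappa\ge n$ the step size prescribed by Defazio satisfies $\frac12\sqrt{\kappa/n}\le\gamma L\le\sqrt{\kappa/n}$, so it lies in (1) once $\kappa\ge4C_0^2n$.

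Stability under RR is not monotone in the step size. For large $n$, convergence returns at all $\gamma\ge80/(n\mu)$, so the upper end of (1) is sharp up to a constant.

## 2 Relation to other approaches

Zhou et al. (2020) and Condat and Richtárik (2024) improve the constants in the rate of Point-SAGA. The latter also treat minibatches and leave more general sampling for future work. In both analyses, successive draws are independent. We know of no published complexity bound for Point-SAGA with permuted epochs.

### Incremental methods without replacement

Ying et al. (2020) prove that SAGA with RR needs $O(\kappa^2\log(1/\epsilon))$ epochs, and Park and Ryu (2020) analyze cyclic SAGA. Variants of Finito need $O(\kappa\log(1/\epsilon))$ epochs (Mokhtari et al., 2018; Huang et al., 2021). For SVRG with RR, Malinovsky et al. (2021) obtain $O(\kappa^{3/2}\log(1/\epsilon))$ epochs, and $O(\kappa^{3/2}n^{-1/2}\log(1/\epsilon))$ when $n$ is large enough. Our Theorem 7 gives $O((1+\kappa/n)\log(1/\epsilon))$ epochs, using proximal steps.

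The closest negative results concern fixed orders. Cyclic multi-block ADMM can diverge (Chen et al., 2016), cyclic coordinate descent can be much slower than its randomized form (Sun and Ye, 2021), and cyclic Finito was observed to fail by Defazio et al. (2014b). For ADMM on linear systems, random permutations restore convergence in expectation (Sun et al., 2020). In our example, which is not quadratic, the random permutations cause the divergence.

Several of our tools are borrowed. Proposition 2 adapts the transposition coupling of Nagaraj et al. (2019). The example is based on parametric resonance, and its Lyapunov function has a correction term of the kind used in averaging theory (Kushner, 1984). Theorem 7 uses an augmented Lagrangian as a potential, as in Hong et al. (2016). Theorem 8(b) follows the delayed-gradient arguments of Aytekin et al. (2016) and Vanli et al. (2018).

## 3 Theory

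In the proofs we replace $f_i$ by $\gamma f_i$, so that $\gamma=1$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

### 3.1 Single epoch bounds

Let $\phi_i^k$ be the point at which entry $i$ was last evaluated, so that $g_i^k=f_i'(\phi_i^k)$. Define
$$s^k=\sum_i g_i^k,\qquad w^k=x^k+\Big(1-\frac1n\Big)s^k,\qquad \delta^k=s^k-s^{k-1},\qquad y^k=w^{k-1}-s^{k-1}.$$
Then $y^k=x^{k-1}-s^{k-1}/n$ and $x^k=\operatorname{prox}_{f_j}(y^k+g_j^{k-1})=y^k-\delta^k$. Hence
$$x^k=w^{k-1}-s^k,\qquad w^k=w^{k-1}-\frac{s^k}n,\qquad \phi_j^k=x^k.\tag{2}$$
The *state* consists of $w$ and the stored points $\phi_i$.

When discussing one epoch, we number its steps $1,\dots,n$ and condition on its initial state. Quantities without a superscript refer to that state, and a superscript $+$ refers to the final state. The points $\phi_i^+$ are exactly the iterates $x^1,\dots,x^n$. The next two propositions are proved in Appendix A.

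**Proposition 1 (Bounded growth).** *Suppose that $f_3,\dots,f_n$ are $(1/n)$-smooth. If $w-\bar x$, $s$ and all $\phi_i-\bar x$ have norm at most $R$, for some point $\bar x$, then $w^k-\bar x$, $s^k$ and $x^k-\bar x$ are $O(R)$ throughout the epoch.*

**Proposition 2 (Weak dependence on the index).** *For a uniformly random permutation, let $p_i=E\phi_i^+$, $p=\frac1n\sum_ip_i$ and $\Delta=E\sum_{k=1}^n\|\delta^k\|^2$. Then*
$$\sum_i\|p_i-p\|^2\le256\,\Delta.$$

### 3.2 Notation and the hard problem

The example has two stiff terms that impose nearly parallel constraints. They make one coordinate of the iterate oscillate slowly against their stored gradients. Under RR, once one stiff term has been used in an epoch, the next stiff term is certain to be the other one. As a result, the frequency of the oscillation depends on the curvature of the terms visited in between. We vary this curvature with the phase, so that the amplitude grows.

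One coordinate will follow a scalar linear recursion that we call the *pinned system*. It has a parameter $\ell$, inputs $v^k$, and state $Z=(w,s,\phi_1,\dots,\phi_n)$ with maximum norm $|Z|$. A step with index $j$ is determined by (2) together with
$$x^k=v^k\quad(j\le2),\qquad\qquad s^k=s^{k-1}+\frac{\ell(x^k-\phi_j^{k-1})+v^k}{n}\quad(j\ge3).\tag{3}$$
Steps with $j\le2$ are called *pinned*. In an epoch, let $J$ be the jump of $s$ at index 1 minus its jump at index 2. The next two lemmas are also proved in Appendix A.

**Lemma 3 (Pinned system).** *There are absolute constants $\lambda\in(0,10^{-4}]$, $q\in(0,1)$ and $C_1$ such that the following hold.*

*(a) For $|\ell|\le1$ and every permutation, $J$ and all states in the epoch are $O(|Z|+\max_k|v^k|)$.*

*(b) Let the input be $-p$ at index 1, $p$ at index 2, and zero elsewhere. For a uniformly random permutation and any initial state, $EJ=N(\ell)p$. The function $N$ and its first two derivatives are $O(1)$ on $|\ell|\le\frac12$. Moreover $2\le N(\lambda)\le5$ and $N'(\lambda)\le-\frac1{10}$.*

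*(c) There is a norm with $|Z|\le|Z|_*\le C_1|Z|$ such that, for $\ell=\lambda$ and every permutation,*
$$|Z^+|_*\le q|Z|_*+C_1\max_k|v^k|.$$

**Lemma 4 (Tracking).** *Suppose that scalars follow (2) for an epoch, and that $|s^k-\frac\lambda n\sum_{i\ge3}(\phi_i^k-\bar x)|\le v$ at each step, for a fixed $\bar x$. Then $W=|w-\bar x|+\sqrt\lambda\max_i|\phi_i-w|$ satisfies $W^+\le(1-\lambda/4)W+2v$.*

We now define the problem. Put
$$N=N(\lambda),\qquad\beta=-\frac{N'(\lambda)}{N}\ge\frac1{50},\qquad\lambda'=\frac{n-2}n\lambda,\qquad B=\frac{C_1+1}{1-q}.$$
Fix a function $\Psi:\mathbb R^3\to\mathbb R$ that is positively homogeneous of degree two, is smooth away from the origin, and satisfies
$$\Psi(t)=-\frac{t_3^2}{2}\cdot\frac{t_1t_2}{t_1^2+t_2^2}\qquad\text{when }|t_3|<2B\sqrt{t_1^2+t_2^2}.\tag{4}$$
A smooth cutoff on the unit sphere gives such a function. Its Hessian is bounded away from the origin, so its gradient is $O(1)$-Lipschitz.

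Let $\theta>0$ be a small absolute constant, to be chosen last. The constants in $O(\cdot)$ do not depend on $\theta$. Set
$$\nu=\theta^2,\quad\omega=\nu\sqrt N,\quad A=\operatorname{diag}(\omega,1,1),\quad a_1=(\nu,-\lambda'\nu,1),\quad a_2=(\nu,-\lambda'\nu,-1),$$
and
$$f_i(x)=\begin{cases}\dfrac{\langle a_i,x\rangle^2}{2\nu^2}+\dfrac{\nu^2}2\|x\|^2,&i=1,2,\\[3mm]\dfrac1n\Big(\dfrac\lambda2\|Ax\|^2+\theta\,\Psi(Ax)\Big),&i\ge3.\end{cases}\tag{5}$$
For small $\theta$, every term is $(\lambda\nu^2/n)$-strongly convex and $(2/\nu^2)$-smooth. The terms with $i\ge3$ are $(1/n)$-smooth. The minimizer is $x^*=0$.

| Notation | Description |
|---|---|
| $\xi,\chi,\zeta$ | The three coordinates, used as subscripts |
| $\alpha_i=\langle a_i,\phi_i\rangle/\nu^2$ | Coefficient in $g_i=\alpha_ia_i+\nu^2\phi_i$, for $i=1,2$ |
| $u=\sqrt N\,w_\xi,\quad\eta=\alpha_1+\alpha_2$ | The oscillating pair |
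| $r,\varphi$ | Its amplitude and phase, $(u,\eta)=r(\cos\varphi,\sin\varphi)$ |
| $Z=(w_\zeta,s_\zeta,\phi_{1,\zeta},\dots,\phi_{n,\zeta})$ | State of the third coordinate |

A state is *regular* if $r>0$ and
$$\max_i|\phi_{i,\xi}-w_\xi|\le2\nu r,\tag{R1}$$
$$|w_\chi-\nu\eta|+\sqrt\lambda\max_i|\phi_{i,\chi}-w_\chi|\le\sqrt\theta\,\nu r,\tag{R2}$$
$$|Z|_*\le B\nu r.\tag{R3}$$

### 3.3 Main result

**Theorem 5 (Single epoch Lyapunov ascent).** *Define*
$$T=\log r+\frac{\theta\beta}{32}\sin4\varphi.$$
*There is an absolute constant $\theta>0$ for which the following holds on problem (5). Starting from a regular state, every permutation leads to a regular state, with $T^+-T=O(\nu)$ and $\|x^k\|\ge\nu r/2$ throughout the epoch. For a uniformly random permutation,*
$$E[T^+]\ge T+\frac{\theta\nu}{400}.$$

*Proof.* **Initial estimates.** Let $\bar x=(w_\xi,0,0)$. Whenever all stored points are within $O(\nu r)$ of $\bar x$, we have $A\phi_i^k=O(\nu r)$. Summing the gradients of (5) then gives
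$$\begin{aligned}s_\xi^k&=\nu\eta^k+O(\nu^2r),\\ s_\chi^k&=\frac\lambda n\sum_{i\ge3}(\phi_{i,\chi}^k-\nu\eta^k)+O(\theta\nu r),\\ s_\zeta^k&=\alpha_1^k-\alpha_2^k+O(\nu r).\end{aligned}\tag{6}$$
By regularity this applies at $k=0$, where the first two lines and (R3) give $s=O(\nu r)$. Proposition 1 shows that $x^k-\bar x$ and $s^k$ are $O(\nu r)$ for the whole epoch. So (6) holds throughout.

The third coordinates of $g_1$ and $g_2$ are $\alpha_1+\nu^2\phi_{1,\zeta}$ and $-\alpha_2+\nu^2\phi_{2,\zeta}$. Hence $\alpha_1$ and $\alpha_2$ change at their respective steps by $\delta_\zeta^k+O(\nu^3r)$ and $-\delta_\zeta^k+O(\nu^3r)$. With $J$ computed from $s_\zeta$, and using the last line of (6), we get
$$\eta^k=\eta+O(\nu r),\qquad\alpha_i^k=O(r),\qquad\eta^+=\eta+J+O(\nu^3r).\tag{7}$$

**The first coordinate.** We now have $s_\xi^k=\nu\eta+O(\nu^2r)$, so
$$u^+=u-\omega\eta+O(\nu^2r),\qquad r^+=(1+O(\nu))r.\tag{8}$$
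By (2), $x^k-w^+=-s^k+\frac1n\sum_{l=k}^ns^l$. Its first coordinate has modulus at most $\nu r+O(\nu^2r)$, so (R1) is preserved.

**The second coordinate.** By (6) and (7), Lemma 4 applies with center $\nu\eta$ and $v=O(\theta\nu r)$. Moving the center to $\nu\eta^+$ costs $O(\nu^2r)$. The new left side of (R2) is therefore at most
$$(1-\lambda/4)\sqrt\theta\,\nu r+O(\theta\nu r).$$
For small $\theta$ this is below $\sqrt\theta\,\nu r^+$.

**The third coordinate.** This follows the pinned system with $\ell=\lambda$. For $j\ge3$ the input is
$$v^k=\theta\big[\partial_3\Psi(Ax^k)-\partial_3\Psi(A\phi_j)\big]=O(\theta\nu r).$$
For $j=1,2$, the identity $\langle a_j,x^k\rangle=\nu^2\alpha_j^k$ gives
$$v^k=x_\zeta^k=(-1)^j\nu w_\xi+O(\nu^2r).\tag{9}$$
Since $|w_\xi|\le r/\sqrt2$, all inputs have modulus at most $\nu r$ for small $\theta$. Lemma 3(c) gives
$$|Z^+|_*\le(qB+C_1)\nu r=(B-1)\nu r\le B\nu r^+.$$
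The final state is thus regular.

**The expected change of $\eta$.** We have shown that every point $\phi$ stored at the start or end of the epoch satisfies
$$(\omega\phi_\xi,\phi_\chi)=\nu(u,\eta)+O(\sqrt\theta\,\nu r),\qquad|\phi_\zeta|\le B\nu r.$$
In particular $\|x^k\|\ge\|Ax^k\|\ge\nu r/2$. Also $A\phi$ lies in the cone (4), and so
$$\partial_3\Psi(A\phi)=-\frac{u\eta}{r^2}\phi_\zeta+O(\sqrt\theta\,\nu r).$$
We may therefore describe the third coordinate a second way, as the pinned system with $\ell=\lambda-\theta u\eta/r^2$. This parameter is known before the permutation is drawn. The inputs are now (9) for $j\le2$ and $O(\theta^{3/2}\nu r)$ for $j\ge3$.

By linearity, we can apply Lemma 3(b) to the initial state and the main inputs $(-1)^j\nu w_\xi$, and Lemma 3(a) to the remaining inputs. With (7), this gives
$$\begin{aligned}E\eta^+&=\eta+N\Big(\lambda-\theta\frac{u\eta}{r^2}\Big)\nu w_\xi+O(\theta^{3/2}\nu r)\\&=\eta+\omega u+\omega\theta\beta\frac{u^2\eta}{r^2}+O(\theta^{3/2}\nu r).\end{aligned}\tag{10}$$

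**The change of $T$.** As a function of $(u,\eta)$, $T$ has gradient $O(1/r)$ and Hessian $O(1/r^2)$. The pair moves by $O(\nu r)$. So $T^+-T=O(\nu)$, and linearizing $T$ costs $O(\nu^2)$.

By (8) and (10), the mean displacement has two main parts. The rotation $\omega(-\eta,u)$ contributes
$$\omega\,\partial_\varphi T=\frac{\omega\theta\beta}8\cos4\varphi.$$
The remaining term of (10) contributes
$$\omega\theta\beta\frac{u^2\eta^2}{r^4}+O(\theta^2\nu)=\frac{\omega\theta\beta}8(1-\cos4\varphi)+O(\theta^2\nu).$$
Adding these gives $E[T^+]-T=\omega\theta\beta/8+O(\theta^{3/2}\nu)$. Since $\omega\beta\ge\sqrt2\,\nu/50$, the claim follows for small $\theta$. ∎

**Corollary 6 (Divergence under reshuffling).** *There are absolute constants $C_0$ and $c$ with the following property. For all $n\ge3$ and all $L,\mu,\gamma$ satisfying (1), there are $L$-smooth, $\mu$-strongly convex terms on $\mathbb R^3$ and a starting point such that, under RR,*
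$$\liminf_{k\to\infty}\frac nk\log\|x^k-x^*\|\ge c\quad\text{almost surely}.$$
*Moreover, $E\|x^k-x^*\|^2\ge c\,e^{ck/n}\|x^0-x^*\|^2$ for all $k$.*

*Proof.* Take $C_0=1/(\lambda\nu^2)$ and divide the terms (5) by $\gamma$. They are then $L$-smooth and $\mu$-strongly convex, and they produce the same iterates as (5) with unit step size.

Start at $x^0=\nu(\frac12+\lambda',1,0)$. Then $\alpha_1=\alpha_2=\frac12$, so $\eta=1$ and $r\ge1$. The gradient of $\Psi$ vanishes on the plane $t_3=0$, which gives $s^0=(\nu+O(\nu^2),\,2\nu^3,\,0)$. The initial state is therefore regular, and Theorem 5 applies to every epoch.

Let $T_m$ be the value of $T$ after $m$ epochs. Its increments are bounded and have conditional mean at least $\theta\nu/400$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $\liminf T_m/m\ge\theta\nu/400$ almost surely. Since $|T-\log r|\le1$ and $\|x^k\|\ge\nu r/2$, the first claim follows. The second follows from $Ee^{2T_m}\ge e^{2ET_m}$. ∎

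The remaining step sizes and the fixed order are handled by the next three results, which are proved in Appendix B.

**Theorem 7 (Large steps under reshuffling).** *If $n\ge20480$ and $\gamma\ge80/(n\mu)$, then under RR*
$$E\|x^k-x^*\|^2\le Cn(n\gamma L)^2\exp\Big(-\frac{ck}{n(1+\gamma L)}\Big)\|x^0-x^*\|^2.$$

**Theorem 8 (Fixed order).**

*(a) There is an absolute constant $C_2$ such that, if $n\ge C_2$ and $\gamma\ge C_2/(nL)$, then $\rho_{\rm fix}(\gamma)>1$. This holds already when every term is $\frac L2x^2$ on $\mathbb R$.*

*(b) If $\gamma\le1/(8nL)$, then $\rho(\gamma)\le1-\gamma\mu$ for every way of choosing the permutations.*

**Proposition 9 (Extreme steps are slow).**

*(a) If $n\gamma\mu\le1/8$, then $\rho(\gamma)\ge1-8\gamma\mu$ for every way of choosing the permutations.*

*(b) If $\gamma L\ge52$, then $\rho_{\rm RR}(\gamma)\ge1-52/(n\gamma L)$.*

**Corollary 10 (Tight complexity).** *There is an absolute constant $C$ such that*
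$$1-\frac C\kappa\le\inf_{\gamma>0}\rho_{\rm RR}(\gamma)\le1-\frac1{C\kappa}\qquad\text{for }n\ge3,\ \kappa\ge Cn,$$
$$1-\frac C{n\kappa}\le\inf_{\gamma>0}\rho_{\rm fix}(\gamma)\le1-\frac1{8n\kappa}\qquad\text{for }n\ge C,\ \kappa\ge C.$$

*Proof.* Consider RR first. Within (1) the rate exceeds one. Below (1), Proposition 9(a) gives a rate of at least $1-8C_0/\kappa$. Above (1), Proposition 9(b) gives a rate of at least $1-52C_0/\kappa$. Both parts apply once $\kappa\ge52C_0n$. The upper bound follows from Theorem 7 with $\gamma=80/(n\mu)$ when $n\ge20480$, and from Theorem 8(b) for the finitely many smaller $n$.

For a fixed order, Theorem 8(a) excludes $\gamma\ge C_2/(nL)$. Proposition 9(a) covers all smaller steps once $\kappa\ge8C_2$. The upper bound is Theorem 8(b). ∎

## 4 Implementation

Defazio (2016) also considers a zero initial table and averaging of the iterates. Neither prevents the divergence.

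**Initialization.** In problem (5), take $\phi_i=w=x^0=(1,\chi,0)$ for $i\ge3$, and take $\phi_1=(1,\chi,\zeta)$ and $\phi_2=(1,\chi,-\zeta)$. Then
$$s=\big(\nu\eta+2\nu^2+\lambda'\omega^2,\ \ (\lambda'+2\nu^2)\chi-\lambda'\nu\eta,\ \ 0\big).$$
This vanishes for suitable $\eta=O(\nu)$ and $\chi=O(\nu^2)$, and that value of $\eta$ is realized by some $\zeta=-\nu+O(\nu^3)$. The resulting state is regular. Now subtract $\langle g_i,x\rangle$ from each $f_i$. This changes neither $f$ nor the iterates, and it makes the initial table zero. So Corollary 6 also holds with $g_i^0=0$.

**Averaging.** The averages $\bar x^k=\frac1k\sum_{t=1}^kx^t$ satisfy $x^k=k\bar x^k-(k-1)\bar x^{k-1}$. In Corollary 6 they are therefore almost surely unbounded.

**Scope.** Our results are worst-case statements about constant step sizes. The constants are large and have not been optimized. We have not decided whether RR always converges for $1/(8nL)<\gamma<C_0/L$. By Proposition 9(a), this range does not affect Corollary 10.

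## A Single epoch bounds with proofs

### Proof of Proposition 1

Let $R_k$ be the largest of $R$, $\|w^k-\bar x\|$ and $\|s^k\|$. The point $\phi_j$ replaced at step $k$ dates from the start of the epoch, so $\|y^k-\phi_j\|\le3R_{k-1}$.

We have $y^k-\phi_j=(x^k-\phi_j)+\delta^k$, and the two summands have nonnegative inner product by convexity. Each therefore has norm at most $3R_{k-1}$. For $j\ge3$, smoothness improves this to $\|\delta^k\|\le3R_{k-1}/n$.

Thus $R_k\le4R_{k-1}$ for $j\le2$, and $R_k\le(1+3/n)R_{k-1}$ otherwise. Hence $R_k\le16e^3R$, and (2) bounds $x^k-\bar x$. ∎

### Proof of Proposition 2

Let $\pi$ be the permutation, $b_i=p_i-p$ and $\|b\|^2=\sum_i\|b_i\|^2$. Since $\sum_ib_i=0$,
$$\|b\|^2=E\sum_k\langle x^k,b_{\pi(k)}\rangle\le\sum_kE\langle y^k,b_{\pi(k)}\rangle+\sqrt\Delta\,\|b\|.$$
Fix $k$, and let $\pi_t$ be $\pi$ with positions $t$ and $k$ exchanged. Then $E\langle y^k(\pi_t),b_{\pi(k)}\rangle=E\langle y^k(\pi),b_{\pi(t)}\rangle$, and these quantities sum to zero over $t$. As $y^k$ depends only on the first $k-1$ indices,
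$$E\langle y^k,b_{\pi(k)}\rangle=\frac1n\sum_{t<k}E\langle y^k(\pi)-y^k(\pi_t),b_{\pi(k)}\rangle.$$
The two runs share $w^{t-1}$ and $y^t$, so their values of $x^t$ differ by at most $\|\delta^t(\pi)\|+\|\delta^t(\pi_t)\|$. At steps $t+1,\dots,k-1$ they apply the same nonexpansive map to $y$. Moreover,
$$y^{l+1}=\Big(1+\frac1n\Big)x^l-\frac1nw^{l-1},\qquad w^l=\Big(1-\frac1n\Big)w^{l-1}+\frac1nx^l.$$
The larger of the discrepancies in $x^l$ and $w^{l-1}$ thus grows by a factor of at most $1+2/n$ per step. Therefore
$$\|y^k(\pi)-y^k(\pi_t)\|\le e^2\big(\|\delta^t(\pi)\|+\|\delta^t(\pi_t)\|\big).$$
Both permutations are uniform, and $E\|b_{\pi(k)}\|^2=\|b\|^2/n$. Cauchy–Schwarz gives $E\langle y^k,b_{\pi(k)}\rangle\le2e^2\sqrt\Delta\,\|b\|/n$. Summing over $k$ yields $\|b\|\le(1+2e^2)\sqrt\Delta\le16\sqrt\Delta$. ∎

### Proof of Lemma 3

**(a)** For $j\ge3$, solving (3) gives
$$s^k-s^{k-1}=\frac{\ell(w^{k-1}-s^{k-1}-\phi_j^0)+v^k}{n+\ell}.$$
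The largest of $|w^k|$, $|s^k|$, $|Z^0|$ and $\max_l|v^l|$ grows by a factor $1+O(1/n)$ at such a step, and by a factor $O(1)$ at each of the two pinned steps. This proves (a), even for complex $|\ell|\le1$.

**(b)** With zero inputs, exchanging indices 1 and 2 in the permutation leaves every $w^k$ and $s^k$ unchanged and reverses the sign of $J$. The initial state therefore contributes nothing to $EJ$. By linearity we may take $Z=0$ and $p=1$. By symmetry we may assume that index 1 occurs at step $k$ and index 2 at a later step $k+t$.

Then $s^k=1$, $w^k=-1/n$, and
$$J=2+s^{k+t-1}-w^{k+t-1}.$$
At $\ell=0$ we have $x^{k+i}=-(1+i/n)$ for $0<i<t$, and $J=3+t/n$. To first order in $\ell$, step $k+i$ adds $\ell x^{k+i}/n$ to $s$, and this changes $J$ by $1+(t-i)/n$ times as much. Hence
$$\frac{\partial J}{\partial\ell}\Big|_{\ell=0}=-\frac1n\sum_{i=1}^{t-1}\Big(1+\frac in\Big)\Big(1+\frac{t-i}n\Big)\le-\frac{t-1}n.$$
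Since $Et=(n+1)/3$, we get $3\le N(0)\le4$ and $N'(0)\le-(n-2)/(3n)\le-1/9$.

By (a), $N$ is analytic and $O(1)$ on the complex unit disk. Cauchy's estimates bound its derivatives on $|\ell|\le\frac12$. This proves (b) for all sufficiently small $\lambda$, uniformly in $n$.

**(c)** We first show that, with zero inputs, the state decays geometrically along every sequence of permutations. Let $k_1<k_2<\cdots$ be the pinned steps. Gap $i$ consists of the steps $k_i\le k<k_{i+1}$, and has length $\tau_i=(k_{i+1}-k_i)/n\in(0,2)$. Put $\sigma_i=s^{k_i}=w^{k_i-1}$. By (2),
$$\sigma_{i+1}=(1-\tau_i)\sigma_i+c_i,\qquad c_i=-\frac1n\sum_{k=k_i}^{k_{i+1}-1}(s^k-\sigma_i).\tag{11}$$
Here $s^k-\sigma_i$ is $\lambda/n$ times the total change in the stored values during steps $k_i+1,\dots,k$.

We choose a small absolute constant $\tau_*$, then a large integer $M$, and finally $\lambda$. The notation $O_M$ permits dependence on $M$. We claim that
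$$V=\max\{|\sigma_1|,\ |Z^0|/3\}$$
shrinks by a factor $1-\lambda$ in $M$ epochs. Normalize $V=1$, and put $\hat\sigma_i=\sigma_1\prod_{l<i}(1-\tau_l)$.

By (a), all states in the first $M+1$ epochs are $O_M(1)$. So $\sigma_i=\hat\sigma_i+O_M(\lambda)$ for $i\le2M+1$. Within gap $i\le2M$,
$$(s^k,\,x^k,\,w^k)=\Big(1,\ -\frac{k-k_i}n,\ 1-\frac{k+1-k_i}n\Big)\hat\sigma_i+O_M(\lambda).\tag{12}$$
For small $\lambda$ this gives $|Z^{Mn}|\le5/2$. Together with (a) for the first epoch, it also bounds all stored values up to step $k_{2M+1}$ by an absolute constant. Thus $c_i=O(\lambda\tau_i^2)$.

It remains to prove $|\sigma_{2M+1}|\le1-\lambda$. This is immediate for small $\lambda$ if $|\hat\sigma_{2M+1}|\le1-\tau_*$, so assume the contrary. Then every $|\hat\sigma_i|$, and every subproduct of the factors $|1-\tau_i|$, exceeds $1-\tau_*$. Each gap is either *long*, with $\tau_i>2-\tau_*$, or *short*, with $\tau_i<\tau_*$. The short gaps have total length at most $-\log(1-\tau_*)\le2\tau_*$. Since all $2M$ gaps have total length at least $M-1$, at least $(M-2)/2$ of them are long.

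Consider a long gap $i$ other than the first, and assume by symmetry that $\hat\sigma_i>0$. The preceding long gap has a negative value of $\hat\sigma$. By (12), the following statements hold up to errors $O_M(\lambda)$ in each stored value.

- The values stored just before step $k_i$ were written in the last $2n$ steps. All but $2\tau_*n$ of them were written in the preceding long gap, and so are nonnegative.
- The values written in gap $i$ are nonpositive and decrease with time. So every step after $k_i$ in this gap lowers a stored value, with at most $2\tau_*n$ exceptions.
- A long gap starts within the first $\tau_*n$ steps of an epoch, which also forces $n\ge1/\tau_*$. The steps $k_i+t$ with $1\le t\le\lceil n/2\rceil$ therefore have distinct indices. Apart from the exceptions, each lowers a stored value by at least $t\hat\sigma_i/n$.

It follows that $s^k-\sigma_i\le\lambda(O(\tau_*)+O_M(\lambda))$ throughout the gap. On its last $n$ steps,
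$$s^k-\sigma_i\le\lambda\Big(-\frac18+O(\tau_*)+O_M(\lambda)\Big).$$
Hence $c_i\ge\lambda/10$, whereas $\hat\sigma_{i+1}<0$.

Now unroll (11):
$$\sigma_{2M+1}=\hat\sigma_{2M+1}+\sum_{i=1}^{2M}c_i\prod_{l=i+1}^{2M}(1-\tau_l).$$
Every long gap except the first contributes a term of modulus at least $\lambda/20$, with sign opposite to $\hat\sigma_{2M+1}$. The other gaps contribute $O(\lambda)$ in total. The whole sum is $O_M(\lambda)$, which is too small to reverse the sign. Therefore
$$|\sigma_{2M+1}|\le1-\frac{M-4}{40}\lambda+O(\lambda)\le1-\lambda$$
when $M$ is a large enough absolute constant. This proves the claim.

By (a), $V$ is within absolute factors of $|Z^0|$. Thus $|Z^{mn}|\le Cq^m|Z^0|$, with $q=(1-\lambda)^{1/M}$. Define
$$|Z^0|_*=\sup\ q^{-m}|Z^{mn}|,$$
where the supremum is over $m\ge0$ and all sequences of permutations, with zero inputs. This norm lies between $|Z^0|$ and $C|Z^0|$, and it contracts by $q$ in every epoch with zero inputs. Linearity and (a) account for the inputs. ∎

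### Proof of Lemma 4

Translate so that $\bar x=0$. Let $D=\max_i|\phi_i-w|$ and $S=\max_{1\le k\le n}|s^k|$. By (2), every point stored during the epoch is within $D+2S$ of $w$, and $D^+\le2S$. Hence
$$|s^k-\lambda'w|\le\lambda(D+2S)+v,$$
which implies $S\le2(\lambda|w|+\lambda D+v)$. Since $\lambda'\ge\lambda/3$,
$$W^+\le(1-\lambda/3)|w|+\lambda D+4\sqrt\lambda\,S+v.$$
Substituting the bound on $S$ and using $8\sqrt\lambda\le1/12$ gives the result. ∎

## B Remaining proofs

### Proof of Theorem 7

Normalize $\gamma=1$, $x^*=0$ and $f_i(0)=0$, so that $n\mu\ge80$. At the start of an epoch define
$$H=\sum_if_i^*(g_i),\qquad\bar\phi=\frac1n\sum_i\phi_i,\qquad\psi=w-\bar\phi,$$
where $f_i^*$ is the Fenchel conjugate. Also define
$$D_i(x)=f_i(x)+f_i^*(g_i)-\langle g_i,x\rangle.$$
Each $D_i$ is convex and $L$-smooth, with $D_i(x)\ge\frac\mu2\|x-\phi_i\|^2$. Taking $x=0$ gives
$$H\ge\frac{40}n\sum_i\|\phi_i\|^2\ge40\|\bar\phi\|^2.\tag{13}$$
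We use the potentials
$$\mathcal L=H-\langle w,s\rangle+\tfrac12\|s\|^2,\qquad V=\mathcal L+6\|\psi\|^2.$$
Since $|\langle w,s\rangle|\le\|w\|^2+\frac14\|s\|^2$ and $\|w\|^2\le2\|\psi\|^2+H/20$,
$$\tfrac14\big(H+\|s\|^2+\|\psi\|^2\big)\le V\le8\big(H+\|s\|^2+\|\psi\|^2\big).\tag{14}$$
In addition to $p_i$, $p$ and $\Delta$ from Proposition 2, put
$$\mathcal D=E\sum_iD_i(\phi_i^+),\quad X=\frac1nE\sum_{k=1}^n\|x^k-\bar\phi\|^2,\quad S=\frac1nE\sum_{k=1}^n\|s^k\|^2,\quad R=\Delta+\mathcal D+\|\psi\|^2.$$

**The potential decreases by $R/4$.** At step $k$, $H$ changes by $\langle\delta^k,x^k\rangle-D_j(x^k)$. By (2), the rest of $\mathcal L$ changes by $-\langle\delta^k,x^k\rangle-\frac12\|\delta^k\|^2+\|s^k\|^2/n$. Thus
$$E\mathcal L^+=\mathcal L-\tfrac12\Delta-\mathcal D+S.\tag{15}$$
Equation (2) also gives
$$w^k-\bar\phi=\Big(1-\frac1n\Big)^k\psi+\frac1n\sum_{t=1}^k\Big(1-\frac1n\Big)^{k-t}(x^t-\bar\phi).$$
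Using $s^k=w^{k-1}-x^k$ and $\bar\phi^+=\frac1n\sum_tx^t$, we obtain
$$\big(E\|w^k-\bar\phi\|^2\big)^{1/2}\le\|\psi\|+\sqrt X,\qquad S\le2\|\psi\|^2+8X,\qquad E\|\psi^+\|^2\le\tfrac13\|\psi\|^2+2X.\tag{16}$$
To bound $X$, expand the square and apply Proposition 2:
$$E\sum_i\|\phi_i^+-\phi_i\|^2=nX+\sum_i\|\phi_i-\bar\phi\|^2-2\sum_i\langle p_i-p,\phi_i-\bar\phi\rangle\ge nX-256\Delta.$$
The left side is at most $2\mathcal D/\mu\le n\mathcal D/40$. Since $n\ge20480$, we get $20X\le\frac12\mathcal D+\frac14\Delta$. In particular $X$ and $S$ are $O(R)$. Combining (15) and (16),
$$EV^+\le V-\tfrac12\Delta-\mathcal D-2\|\psi\|^2+20X\le V-\tfrac14R.\tag{17}$$

**The decrease controls the potential.** A nonnegative $L$-smooth function satisfies $D_i(p)\le2D_i(p_i)+L\|p-p_i\|^2$. By Jensen's inequality and Proposition 2,
$$Q:=\sum_iD_i(p)\le2\mathcal D+256L\Delta.$$
On the other hand, $Q\ge40\|p\|^2+H-\langle s,p\rangle\ge H-\|s\|^2$. With (14), this yields
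$$V\le C\big((1+L)R+\|s\|^2\big).\tag{18}$$

**The final value of $s$.** Since $\delta^k=D_j'(x^k)$, convexity gives $\langle\delta^k,p-x^k\rangle\le D_j(p)$. Hence
$$\|x^k-p\|^2\le\|y^k-p\|^2+2D_j(p)\le\Big(1+\frac1n\Big)\|x^{k-1}-p\|^2+\frac2n\|s^{k-1}\|^2+2D_j(p).$$
Chain this from $x^t$ to $x^n$, average over $t=1,\dots,n$, and take expectations. Since $p$ is the mean iterate, $\frac1n\sum_tE\|x^t-p\|^2\le X$ and $\|p-\bar\phi\|^2\le X$. So $E\|x^n-p\|^2\le e(X+2S+2Q)$. Together with (16) and $s^+=w^{n-1}-x^n$, this gives
$$E\|s^+\|^2\le C_3(1+L)R\tag{19}$$
for an absolute constant $C_3\ge1$.

**Conclusion.** Let $U=V+\|s\|^2/(8C_3(1+L))$. By (17), (19) and then (18),
$$EU^+\le U-\frac R8-\frac{\|s\|^2}{8C_3(1+L)}\le\Big(1-\frac c{1+L}\Big)U.$$
Initially $H\le nL\|x^0\|^2/2$ and $\|\psi\|\le\|s\|\le nL\|x^0\|$, so $U=O((nL)^2\|x^0\|^2)$. By (13) and (14), each iterate of an epoch satisfies $\|x^k\|^2\le nU^+/10$. Chaining over epochs proves the theorem. ∎

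### Proof of Theorem 8

**(a)** Put $h=\gamma L$, and set $x^k=1$ for $k\le0$. For any fixed order the iterates satisfy
$$(1+h)x^k=x^{k-1}+hx^{k-n}-\frac hn\sum_{l=1}^nx^{k-l}.$$
The generating function $Y(z)=\sum_{k\ge1}(x^k-1)z^k$ therefore satisfies
$$P(z)Y(z)=-\frac{hz}{1-z},\qquad P(z)=1-z+h(1-z^n)\Big(1+\frac z{n(1-z)}\Big).$$
It suffices to find a zero of $P$ with $0<|z|<1$, since then $\limsup_k|x^k|^{1/k}>1$.

Substituting $z=e^{t/n}$, the equation $P(z)=0$ becomes
$$e^t=1+\frac{G_n(t)}{nh},\qquad G_n(t)=\frac{n^2(1-z)^2}{n(1-z)+z}.$$
As $n\to\infty$, $G_n(t)$ converges to $t^2/(1-t)$ uniformly near $t=2\pi\mathrm i$. At that point the limit has real part $-4\pi^2/(1+4\pi^2)$ and modulus less than 7. So there is a fixed closed disk centered at $2\pi\mathrm i$ on which $\operatorname{Re}G_n\le-\frac12$ and $|G_n|\le8$ for all large $n$.

When $nh$ exceeds an absolute constant, the map $t\mapsto2\pi\mathrm i+\log(1+G_n(t)/(nh))$ sends this disk into itself. It has a fixed point by Brouwer's theorem. At that point, provided $nh>64$,
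$$|z|^{2n}=|e^t|^2\le1-\frac1{nh}+\frac{64}{(nh)^2}<1.$$

**(b)** Normalize $\gamma=1$, and let $F=\sum_if_i$ have minimum $F(0)=0$. For $k\ge2n$, the last visit times $k_i$ of the indices are distinct and lie in $I_k=\{k-2n+1,\dots,k\}$. By (2),
$$\phi_i^k-w^{k-1}=-s^{k_i}+\frac1n\sum_{l=k_i}^{k-1}s^l.$$
Consequently
$$\|s^k-F'(w^{k-1})\|^2\le\Big(2L\sum_{l\in I_k}\|s^l\|\Big)^2\le8nL^2\sum_{l\in I_k}\|s^l\|^2.$$
The function $F$ is $nL$-smooth and satisfies $\|F'\|^2\ge2n\mu F$. The update $w^k=w^{k-1}-s^k/n$ thus gives
$$F(w^k)\le(1-\mu)F(w^{k-1})-\frac{1-L}{2n}\|s^k\|^2+4L^2\sum_{l\in I_k}\|s^l\|^2.$$
Multiply by $(1-\mu)^{-k}$ and sum from $k=2n$. Since $n\mu\le nL\le\frac18$, we have $(1-\mu)^{-2n}\le\frac43$. For $l\ge2n$, the total coefficient of $(1-\mu)^{-l}\|s^l\|^2$ is then at most
$$-\frac7{16n}+\frac1{6n}<-\frac1{4n}.$$
Hence $(1-\mu)^{-k}F(w^k)$ and $(1-\mu)^{-k}\|s^k\|^2$ are bounded. The bound depends on the permutations only through the first two epochs, so it can be taken uniform over them. Strong convexity and $x^k=w^{k-1}-s^k$ finish the proof. ∎

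### Proof of Proposition 9

In both parts every normalized term is $\frac h2x^2$ on $\mathbb R$, and $x^0=1$.

**(a)** Take $h=\gamma\mu$ and put $a=nh\le\frac18$. Suppose that $w>0$ and $\max_i|\phi_i|\le2w$ at the start of an epoch, as is true initially. By (2), $S=\max_k|s^k|$ satisfies $S\le a\max\{2w,\,w+2S\}$, so $S\le2aw$. Therefore
$$|x^k-w|\le4aw,\qquad w^+\ge(1-2a)w.$$
The hypothesis is preserved because $1+4a\le2(1-2a)$. Also $x^k\ge w/2$. It follows that $\rho\ge(1-2a)^{2/n}\ge1-8h$.

**(b)** Take $h=\gamma L$. Let $\Phi=\max_i|\phi_i|$, and suppose that an epoch starts with
$$|w|\le4\Phi,\qquad|s|\le8\Phi.\tag{20}$$
We have $x^k-\phi_j=(y^k-\phi_j)/(1+h)$ and $w^k=(1-\frac1n)w^{k-1}+\frac1nx^k$. Induction on $k$ gives
$$|x^k-\phi_j|\le\frac{13\Phi}h,\qquad|x^k|\le2\Phi,\qquad|w^k|\le4\Phi,\qquad|s^k|\le6\Phi.$$
At the end of the epoch, $|w^+|\le(2+2/e)\Phi\le3\Phi$ and $\Phi^+\ge(1-13/h)\Phi\ge\frac34\Phi$. Thus (20) is preserved.

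The iterates of the first epoch do not depend on the permutation. They satisfy
$$(1+h)x^k=x^{k-1}+\frac hn\sum_{l=1}^{k-1}(1-x^l).$$
If $x^1=x^2=x^3$, this forces their common value to be 1, contradicting $x^1=1/(1+h)$. So there are positions $t,t'$ with $x^t\ne x^{t'}$.

Couple two RR runs by exchanging these positions in the first permutation and sharing all later permutations. After one epoch, their difference has $w=s=0$ and $\Phi=|x^t-x^{t'}|>0$. It follows the same linear recursion and satisfies (20). In epoch $m+1$, the two runs therefore differ at some step by at least $(1-13/h)^m|x^t-x^{t'}|$. Since both runs have the same distribution,
$$\sum_{k=mn+1}^{mn+n}E|x^k|^2\ge\frac14\Big(1-\frac{13}h\Big)^{2m}|x^t-x^{t'}|^2.$$
Hence $\rho_{\rm RR}\ge(1-13/h)^{2/n}\ge1-52/(nh)$. ∎
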